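# THE SHORTEST ERROR BOUNDED HORIZON FOR EQUIPMENT REPLACEMENT UNDER GEOMETRIC CHANGE AT UNKNOWN RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bean, Lohmann and Smith give a horizon long enough to guarantee that the first replacement decision has error at most $\epsilon$. We determine how far any procedure can shorten it when cash flows are sums of components that change geometrically at unknown rates. The components may be arbitrarily numerous, but their gross size is bounded and their growth rates have a known ceiling below the interest rate. We find the shortest horizon as $\epsilon\to0$, including its leading constant, for exact forecasts and for forecasts accurate to $\epsilon^\beta$ with $\beta>1$. The lower bound applies to randomized procedures and needs only one challenger and no revenues. At the interest and inflation rates of their vehicle study, the worst case horizon with exact forecasts can be cut asymptotically by a factor of 12.8, and no further.

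## 1. Introduction

An infinite horizon replacement problem must be decided from a finite forecast. A horizon is *error bounded* if a forecast of that length yields a first decision that can be continued to a replacement sequence within $\epsilon$ of optimal. Bean, Lohmann and Smith [1994] obtain such horizons for problems with both revenues and costs, using equivalent annual values and an assumption of no speculative motive. If present values shrink by a factor $\rho=e^{-\eta}$ from one vintage to the next, so does their bound. Their horizon is then asymptotic to $\ln(1/\epsilon)/\eta$, which is long when interest only slightly exceeds growth. In their vehicle study, interest is 9.8% and fuel inflates at 7.13%, so that $\eta\approx0.025$.

In this paper we find the shortest horizon that any procedure can achieve for the kind of change used in that study. Each cash flow is a sum of components, and each component changes at its own constant rate. The decision maker knows a ceiling on the rates and a bound on the gross size of the components, but not their number, sizes or rates. The forecast gives only total values for the first $T$ vintages, each accurate to within $\delta$. For a fixed maximum physical life of at least two periods, we prove the following.

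1. With exact forecasts and fixed $\rho$, the shortest horizon as $\epsilon\to0$ is asymptotic to
$$\ln(1/\epsilon)\Big/\ln\frac{1+\sqrt{1-\rho}}{1-\sqrt{1-\rho}}.$$
For small $\eta$, this replaces the factor $1/\eta$ by about $1/(2\sqrt\eta)$.

2. With $\delta=\epsilon^\beta$ and $\beta>1$, the leading constant is given by explicit integrals and is always smaller than $1/\eta$. Beyond a finite value of $\beta$, further accuracy does not improve it.

3. With exact forecasts and small $\epsilon$, the shortest horizon has order $\sqrt{\ln(1/\epsilon)\ln(1+\eta/\epsilon)/\eta}$, uniformly for $0<\eta\le1$. In particular, it stays bounded as the interest rate approaches the growth ceiling.

Sethi and Chand [1979] and Bean, Lohmann and Smith [1985] detect forecast horizons after the data are supplied. Federgruen and Tzur [1995] detect minimal ones for a class of dynamic programs. Error bounds for related models appear in Lee and Denardo [1986] and Alden and Smith [1992]. Yatsenko and Hritonenko [2015] correct the economic life method for technological change when the forecast is limited. We know of no earlier worst case guarantee for the present class that decays at a rate faster than $\rho^T$.

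Our proofs draw on approximation theory. Fitting any model consistent with the data is a standard device of optimal recovery (Micchelli and Rivlin [1977]). The square root comes from the approximation of monomials by Newman and Rivlin [1976], which we use in the random walk form of Sachdeva and Vishnoi [2014]. The closest work on noisy data is Brown and Grabovsky [2024]. They find the extrapolation exponent $(2/\pi)\arcsin(1/s)$ at a point $s\ge1$ for a completely monotone function observed on all of $[0,1]$. A forecast supplies only one observation per period, and this changes the exponent. Lemma 6 finds it for our class at every exponential noise level, and their formula appears as a limit.

The nodes used in that lemma come from the constrained equilibrium method of Rakhmanov [1996], developed for rational functions by Beckermann and Gryson [2010]. We claim no novelty for the node density, and we verify the properties needed directly.

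Section 2 states the problem. Section 3 bounds the decision error above and below in terms of extrapolation error. Section 4 determines the shortest horizon. Section 5 evaluates it at the rates of the vehicle study, and Section 6 is a summary.

## 2. Problem Statement

Periods are numbered $t=0,1,2,\ldots$, and $d$ is the discount factor. Any of finitely many challengers $j\ge1$ may be installed in any period. The defender, $j=0$, is available only in period 0. Each asset may be kept for any number of periods up to its physical life. All physical lives are at most $\bar n$, where $\bar n\ge2$ is fixed.

Let $v_n^j(t)$ be the present value, at time 0, of installing asset $j$ in period $t$ and keeping it for $n$ periods. Suppose the cash flows of this scenario are a sum of components, and the $i$th component is multiplied by $q_i$ with each new vintage. Let $0<q_i\le\bar q$ and
$$\rho=d\bar q=e^{-\eta}<1.$$
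Then $v_n^j(t)=\rho^t\sum_i w_i(q_i/\bar q)^t$, where $w_i$ is positive for a revenue and negative for a cost. We take the known bound on $\sum_i|w_i|$ as the unit of money.

**Definition:** $\mathcal G$ is the set of finite sums $G(t)=\sum_i w_ix_i^t$ with $0<x_i\le1$ and $\sum_i|w_i|\le1$.

**Assumption 1:** For every challenger $j$ and feasible life $n$, $v_n^j(t)=\rho^tG_n^j(t)$ for some $G_n^j\in\mathcal G$.

This assumption is in force throughout. We place no condition on speculative motive.

Let $V(t)$ be the greatest present value of a sequence of challengers that starts in period $t$. It is attained, since there are finitely many choices in each period and $|v_n^j(t)|\le\rho^t$. A *first decision* is a pair $(j,n)$, and its value is
$$Q(j,n)=v_n^j(0)+V(n).$$
Its *error* is $\max Q-Q(j,n)$.

A *forecast* of horizon $T$ and accuracy $\delta\ge0$ gives each $G_n^j(t)$, $0\le t<T$, to within $\delta$. A *procedure* chooses a first decision, possibly at random. It may use the forecast, $\rho$, $\delta$, the physical lives and the exact values of the defender. We do not restrict its computing time.

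**Definition:** $E(T,\delta)$ is the infimum, over procedures, of the worst expected error over all problems and forecasts. The *shortest error bounded horizon time* is
$$H(\epsilon,\delta)=\min\{T:E(T,\delta)\le\epsilon\}.$$

Since data can be ignored, $E(T,\delta)$ is nonincreasing in $T$.

For comparison, take a problem in which every challenger cash flow grows by the factor $\bar q$. Advancing $T$ by one period multiplies every transformed present value of Bean, Lohmann and Smith [1994] by $\rho$. Their bound is therefore $C\rho^T$, with $C>0$ whenever two scenarios of one vintage have different equivalent annual values. Their horizon on such a problem is asymptotic to $\ln(1/\epsilon)/\eta$.

## 3. Bounds on the Error

The following quantity measures what a forecast leaves undetermined about vintage $t$.

**Definition:** $\Gamma_T(t)=\sup\{|G(t)|:G\in\mathcal G,\ |G(s)|\le\delta\text{ for }s=0,\ldots,T-1\}$.

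We first show that, far enough out, the marginal value of a period is close to the best value per period of the current vintage. This is a counterpart of the equivalent annual value. The proof shifts an optimal sequence in both directions, a familiar device in optimal control (Cannarsa and Sinestrari [2004]). Let
$$p(t)=V(t)-V(t+1),\qquad g(t)=\max_{j\ge1,\,n}\frac{v_n^j(t)}{n},\qquad \kappa_S=\rho^S\Big[2(1-\rho)+\frac8S\Big].$$

**Lemma 1:** For integers $S\ge1$ and $t\ge S+\bar n$, $|p(t)-g(t)|\le2\bar n\kappa_S$.

**Proof:** Let $v=v_n^j$ be any challenger scenario. For $0\le x\le1$ and $s\ge1$,
$$1-\rho x\le(1-\rho)+(1-x),\qquad x^s(1-x)\le\frac1{s+1},\qquad x^{s-1}(1-x)^2\le\frac4{(s+1)^2}.$$
Applying these to each component gives
$$|v(s+1)-v(s)|\le\rho^s\Big[1-\rho+\frac1{s+1}\Big],\tag{1}$$
$$|v(s+1)-2v(s)+v(s-1)|\le\rho^{s-1}\Big[2(1-\rho)^2+\frac8{(s+1)^2}\Big].\tag{2}$$

Take an optimal sequence from period $s\ge S+1$. Moving all its installations one period earlier, or one period later, gives feasible sequences from $s-1$ and $s+1$. Summing (2) over its installation dates yields
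$$p(s-1)-p(s)=V(s-1)+V(s+1)-2V(s)\ge-\kappa_S.$$
Hence
$$p(s')\le p(s)+\bar n\kappa_S\qquad\text{for }S\le s\le s'\le s+\bar n.\tag{3}$$

By the principle of optimality, $p(s)+\cdots+p(s+n-1)\ge v_n^j(s)$, with equality for some $(j,n)$. The inequality at $s=t$, together with (3), gives $g(t)\le p(t)+\bar n\kappa_S$.

The equality at $s=t-\bar n$ shows that $p(s')\le g(t-\bar n)$ for some $s'$ with $t-\bar n\le s'<t$. By (1), $g(t-\bar n)\le g(t)+\bar n\kappa_S$. Another use of (3) gives $p(t)\le g(t)+2\bar n\kappa_S$. ∎

All our upper bounds are attained by one deterministic *fitting procedure*.

1. For each challenger and life, choose any $\hat G_n^j\in\mathcal G$ that agrees with the forecast to within $\delta$.
2. Take an optimal first decision of the fitted infinite horizon problem.

**Lemma 2:** For every integer $S\ge1$, the error of the fitting procedure is at most
$$4\sum_{t<S+2\bar n}\rho^t\Gamma_T(t)+8\bar n^2\kappa_S.\tag{4}$$
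In particular, $E(T,\delta)\le4\sum_{t\ge0}\rho^t\Gamma_T(t)$.

**Proof:** Mark quantities of the fitted problem with a hat. The sequence $(G_n^j-\hat G_n^j)/2$ belongs to $\mathcal G$ and has absolute value at most $\delta$ before $T$. Therefore $|v_n^j(t)-\hat v_n^j(t)|$ and $|g(t)-\hat g(t)|$ are at most $2\rho^t\Gamma_T(t)$.

Put $L=S+\bar n$. Every replacement sequence has a first installation date $\tau\ge L$, and $\tau<L+\bar n$. Thus $Q(j,n)-V(L)$ is the maximum, over sequences beginning with $(j,n)$, of
$$(\text{value of the assets installed before }L)-\sum_{t=L}^{\tau-1}p(t).$$
Apply Lemma 1 to both problems. It follows that $Q(j,n)-V(L)$ and $\hat Q(j,n)-\hat V(L)$ differ by at most
$$2\sum_{t<L+\bar n}\rho^t\Gamma_T(t)+4\bar n^2\kappa_S.$$
A maximizer of $\hat Q$ has error at most twice this amount, which is (4). For the last claim let $S\to\infty$. ∎

For a lower bound we must show that uncertainty about a distant vintage reaches the first decision. We construct two problems in which the economic life drops from two periods to one at a chosen date. Before that date, the sequences that follow "keep" and "replace" use alternate vintages.

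**Lemma 3:** Let $S\ge2$ be an integer. Suppose $G\in\mathcal G$ satisfies, at integer $t$,
$$|G(t)|\le\delta\ \ (1\le t\le T),\qquad G(t)\le\frac1{10S}\ \ (1\le t\le S),\qquad G(t)\ge-\frac1{10S}\ \ (t\ge1).$$
Then
$$E(T,\delta)\ge\frac{\rho^S}{72}\max_{1\le t\le S}|G(t)|.$$
The bound holds even if there is only one challenger, its physical life is two, and every component is a cost.

**Proof:** Each term of a sum is the difference of two consecutive partial sums. Hence there is an $R\in\{1,\ldots,S\}$ with
$$\Big|\sum_{t=1}^R(-1)^{t-1}\rho^tG(t)\Big|\ge\frac{\rho^S}2\max_{1\le t\le S}|G(t)|.\tag{5}$$
Write $G(t)=\sum_iw_ix_i^t$ and $x=e^{-1/S}$. For $\theta=0,1$ define
$$F_\theta(t)=\frac{x^t-x^{R+1/2}-\theta G(t)}9,\qquad P(t)=\frac{x^t+x^{R+1/2}+\sum_i|w_i|x_i^t}9.$$

In problem $\theta$, serving period $t$ with a new challenger has present cost $\rho^tP(t)$. Serving it with a challenger one period old has present cost $\rho^t[P(t)-F_\theta(t)]$. Thus
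$$G_1^1(t)=-P(t),\qquad G_2^1(t)=-P(t)-\rho\,[P(t+1)-F_\theta(t+1)].$$
The coefficients of $P$ and of $P-F_\theta$ are nonnegative, with sums at most $3/9$ and $4/9$. So Assumption 1 holds and every component is a cost.

The defender can serve only period 0, at cost $P(0)-u$. The number $u$, chosen below, is the same in both problems. The data of the two problems then differ only by $\rho G(t+1)/9$ in $G_2^1(t)$. Hence the exact data of problem 0 for $t<T$ are a valid forecast for both.

A replacement sequence is described by the set $I$ of periods served by an old asset. This may be any set of nonnegative integers with no two consecutive. Its value is
$$-\sum_{t\ge0}\rho^tP(t)+\sum_{t\in I}f_\theta(t),$$
where $f_\theta(0)=u$ and $f_\theta(t)=\rho^tF_\theta(t)$ for $t\ge1$.

On $[0,S+1]$ the derivative of $x^t$ is at most $-e^{-3/2}/S<-1/(5S)$. With the hypotheses on $G$, this shows that $F_\theta$ is nonnegative and nonincreasing on $\{1,\ldots,R\}$ and nonpositive at all later integers. The same is true of $f_\theta$. The best set contained in $\{s,s+1,\ldots\}$, for $s\ge1$, therefore gains
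$$W_\theta(s)=\sum_{i\ge0}\max\{f_\theta(s+2i),0\}.$$

Keeping the defender gains $u+W_\theta(2)$, and the best way of replacing it gains $W_\theta(1)$. The two are equal when $u$ equals
$$u_\theta=W_\theta(1)-W_\theta(2)=\sum_{t=1}^R(-1)^{t-1}f_\theta(t).$$
Choose $u=(u_0+u_1)/2$. Since $0\le u_\theta\le f_\theta(1)\le P(0)$, the defender's cost is nonnegative.

In one problem, keeping has error $|u_0-u_1|/2$. In the other, every decision to replace has at least that error. Given the common forecast, a procedure keeps with the same probability in both. Its expected error is thus at least $|u_0-u_1|/4$ in one of them. Finally, $|u_0-u_1|$ is one ninth of the left side of (5). ∎

If $\bar q\le1$, every cost in this construction is nonincreasing from one vintage to the next. In that case our lower bounds hold under improving technology as well.

## 4. Shortest Error Bounded Horizon Times

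It remains to evaluate $\Gamma_T$. With noisy data the best extrapolation rate is obtained from a subset of the forecast vintages. We describe the density of this subset by a parameter $k\in(0,1]$.

Let $h(z)=2z\sqrt{1-z^2}$, and let $a_k\le b_k$ be the roots of $h(z)=k$ in $(0,1)$.

**Definition:** For $0<z<1$ and $s\ge0$,
$$\sigma(z)=\frac2\pi\arcsin\min\Big\{1,\frac k{h(z)}\Big\},\qquad U(s)=\int_0^1\ln\frac{s+z}{|s-z|}\,\sigma(z)\,dz.$$

**Definition:**
$$\Lambda(k)=2\int_0^{a_k}\operatorname{arccosh}\frac k{h(z)}\,dz,\qquad J(\eta,k)=\int_0^\eta\sqrt{\frac12+\frac12\sqrt{1+\frac{k^2}{\sinh^2(u/2)}}}\;du.$$

The density $\sigma$ equals one outside $(a_k,b_k)$. Since it is bounded, $U$ is continuous. We will see that $\Lambda$ measures the accuracy required and $J$ the rate of decrease obtained.

At $k=1$ the two integrands reduce to $\ln[(1-z^2)/z^2]$, including the factor 2, and $(1-e^{-u})^{-1/2}$. Hence
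$$\Lambda(1)=2\ln(1+\sqrt2),\qquad J(\eta,1)=\ln\frac{1+\sqrt{1-\rho}}{1-\sqrt{1-\rho}}.\tag{6}$$

**Lemma 4:**

(a) $U(s)\le\Lambda(k)$ for all $s\ge0$, with equality on $[a_k,b_k]$.

(b) $\Lambda$ is continuous, $\Lambda(k)/k$ is increasing, and $\Lambda(k)/k\to\pi/2$ as $k\to0$.

(c) $\min_{s\ge1}[\eta s+U(s)]=J(\eta,k)$, and the minimum is attained at some $s^*>1$.

**Proof:** For $0<c<1$ let
$$\omega_c(z)=\frac2{\pi\sqrt{h(z)^2-c^2}}=\frac1{\pi\sqrt{(z^2-a_c^2)(b_c^2-z^2)}}$$
on $(a_c,b_c)$, and let it be zero elsewhere. Direct integration gives $\sigma=\int_0^k\omega_c\,dc$. Hence $U=\int_0^kU_c\,dc$, where $U_c$ is defined like $U$ with $\omega_c$ in place of $\sigma$.

The function $U_c$ is continuous and vanishes at $0$ and at infinity. Differentiating and substituting $y=z^2$ gives
$$U_c'(s)=\frac1\pi\int_{a_c^2}^{b_c^2}\frac{dy}{(y-s^2)\sqrt{(y-a_c^2)(b_c^2-y)}},$$
taken as a principal value when $a_c<s<b_c$. This is the classical Cauchy transform of the arcsine density. It is zero for $a_c<s<b_c$. Otherwise it equals
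$$\pm\frac2{\sqrt{c^2+4s^2(s^2-1)}},\tag{7}$$
with the plus sign for $s<a_c$ and the minus sign for $s>b_c$.

Thus $U_c$ is greatest on $[a_c,b_c]$, and this interval contains $[a_k,b_k]$ when $c\le k$. So $U$ is greatest on $[a_k,b_k]$, where its value is
$$\int_0^kU_c(a_c)\,dc=\int_0^{a_k}\int_{h(s)}^k\frac{2\,dc}{\sqrt{c^2-h(s)^2}}\,ds=\Lambda(k).$$
This proves (a).

Integrating (7) with $s=a_c\sin\phi$ gives
$$U_c(a_c)=\int_0^{\pi/2}(b_c^2-a_c^2\sin^2\phi)^{-1/2}\,d\phi.$$
This increases with $c$ and tends to $\pi/2$ as $c\to0$. Since $\Lambda(k)/k$ is its average over $(0,k)$, (b) follows.

For $s\ge1$, integrating (7) from infinity and then over $c$ gives
$$U(s)=\int_s^\infty\chi(z)\,dz,\qquad\chi(z)=2\operatorname{arcsinh}\frac k{2z\sqrt{z^2-1}}.\tag{8}$$
The function $\chi$ decreases from infinity to zero on $(1,\infty)$. So the minimum in (c) is attained where $\chi(s^*)=\eta$, and it equals
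$$\eta s^*+\int_{s^*}^\infty\chi(z)\,dz=\int_0^\eta\chi^{-1}(u)\,du.$$
The equation $\chi(z)=u$ is equivalent to $(2z^2-1)^2=1+k^2/\sinh^2(u/2)$. Hence $\chi^{-1}$ is the integrand of $J$. ∎

We next replace the density by a set of integers. This is possible because $\sigma\le1$.

**Lemma 5:** For $T\ge2$ there is a set $Z_T\subseteq\{1,\ldots,T\}$ with the following properties.

(a) If $\nu\in\{1,\ldots,T\}$ is not in $Z_T$, then $k<1$ and $\nu/T$ is within $1/T$ of $[a_k,b_k]$.

(b) Uniformly over integers $t\ge1$, the product
$$\Pi(t)=\prod_{\nu\in Z_T,\ \nu\ne t}\frac{|t-\nu|}{t+\nu}$$
satisfies $\ln\Pi(t)=-TU(t/T)+O(\ln T)$.

**Proof:** Let $\Sigma(y)=\int_0^y\sigma(z/T)\,dz$. Put $\nu$ in $Z_T$ when $\lfloor\Sigma(\nu)\rfloor>\lfloor\Sigma(\nu-1)\rfloor$. This happens whenever $\sigma=1$ throughout $((\nu-1)/T,\nu/T)$, which proves (a). Since $\sigma\le1$, the number of points of $Z_T$ in $[0,y]$ differs from $\Sigma(y)$ by at most 2.

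For $0\le y\le T$ let
$$\varphi(y)=\ln\frac{t+y}{|t-y|}=\ln\Big(1+\frac{2\min\{t,y\}}{|t-y|}\Big),\qquad\bar\varphi(y)=\min\{\varphi(y),\ln(2T+1)\}.$$
The two functions agree when $|t-y|\ge1$. Elsewhere they differ by at most $\ln(1/|t-y|)$, whose integral there is at most 2.

The function $\bar\varphi$ is unimodal, so its maximum and its total variation are $O(\ln T)$. Integration by parts against the counting function of $Z_T$ now gives
$$-\ln\Pi(t)=\sum_{\nu\in Z_T}\bar\varphi(\nu)+O(\ln T)=\int_0^T\varphi(y)\sigma(y/T)\,dy+O(\ln T).$$
The last integral is $TU(t/T)$. ∎

**Definition:** For $0<\lambda\le\infty$, $k(\lambda)$ is the solution of $\Lambda(k)=\min\{\lambda,\Lambda(1)\}$. It exists and is unique by Lemma 4(b).

In the next lemma and theorem, $T\to\infty$ and $\delta$ varies so that
$$\frac{\ln(1/\delta)}T\to\lambda\in(0,\infty].\tag{9}$$
Exact forecasts are included, with $\lambda=\infty$.

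**Lemma 6:** Assume (9), let $k=k(\lambda)$, and fix $C>1$. Uniformly over integers $T\le t\le CT$,
$$\ln\Gamma_T(t)=-TU(t/T)+o(T).$$

**Proof:** For a set $Z$ from Lemma 5 let
$$B(z)=\prod_{\nu\in Z}\frac{z-\nu}{z+\nu}.$$
Then $|B|=1$ on the imaginary axis and $B(z)\to1$ as $|z|\to\infty$. At positive integers outside $Z$ we have $|B|=\Pi$. For $\nu\in Z$ we have $|B'(\nu)|=\Pi(\nu)/(2\nu)$.

For the upper bound take $Z=Z_{T-1}$. Let $G$ be feasible in the definition of $\Gamma_T$. The entire function $G(z)=\sum_iw_ix_i^z$ has modulus at most one for $\operatorname{Re}z\ge0$. Hence
$$\Psi(z)=\frac{G(z)}{B(z)}-\sum_{\nu\in Z}\frac{G(\nu)}{B'(\nu)(z-\nu)}$$
is analytic and bounded on this half plane. On the imaginary axis $|z-\nu|\ge\nu$, so
$$|\Psi|\le1+2\delta\sum_{\nu\in Z}\frac1{\Pi(\nu)}.$$
By the maximum principle for bounded analytic functions, this holds throughout the half plane. At an integer $t\ge T$ we have $|t-\nu|\ge1$, and therefore
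$$|G(t)|\le\Pi(t)\Big[1+(2+2T)\,\delta\sum_{\nu\in Z}\frac1{\Pi(\nu)}\Big].$$
Lemmas 4(a) and 5(b) give $1/\Pi(\nu)\le e^{\Lambda(k)T+o(T)}$, while $\delta\le e^{-\Lambda(k)T+o(T)}$. The bracket is thus $e^{o(T)}$. Lemma 5(b) and the continuity of $U$ give the upper bound.

For the lower bound take $Z=Z_T$. The rational function $B(z)/(z+1)$ vanishes at infinity and has only negative real poles. It is therefore the Laplace transform of a real function $\psi$. By Plancherel's identity,
$$\int_0^\infty\psi(u)^2\,du=\frac1{2\pi}\int_{-\infty}^\infty\frac{dy}{1+y^2}=\frac12.$$
Set
$$G^*(s)=\frac{B(s+1)}{s+2}=\int_0^\infty(e^{-u})^s\,e^{-u}\psi(u)\,du.$$
The Cauchy–Schwarz inequality gives $\int_0^\infty e^{-u}|\psi(u)|\,du\le1/2$.

The mean of a bounded random vector lies in the convex hull of its range. Apply this to the vector with entries $\operatorname{sign}(\psi(u))\,e^{-su}$, for $s=0,\ldots,T-1$ and $s=t$, where $u$ has density proportional to $e^{-u}|\psi(u)|$. We obtain a finite sum in $\mathcal G$ that agrees with $G^*$ at all these points.

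For an integer $0\le s<T$, $G^*(s)=0$ unless $s+1\notin Z$. In the latter case $k<1$, so that $\Lambda(k)=\lambda$. Lemmas 4(a) and 5 then give
$$|G^*(s)|\le\Pi(s+1)\le e^{-\lambda T+o(T)}.$$
Multiplying by a factor $e^{-o(T)}\le1$ thus makes the finite sum feasible. Since $|G^*(t)|=\Pi(t+1)/(t+2)$, Lemma 5(b) completes the proof. ∎

By (8) and Lemma 4(b), $U(s)/\Lambda(k)\to(2/\pi)\arcsin(1/s)$ as $k\to0$. This is the exponent of Brown and Grabovsky. The departure from it for larger $k$ reflects the limit of one observation per period.

We now return to the replacement problem.

**Theorem 1:** Fix $0<\rho<1$ and $\bar n\ge2$. Under Assumption 1 and (9),
$$-\frac1T\ln E(T,\delta)\to\min\{\lambda,\ J(\eta,k(\lambda))\}.$$

**Proof:** Write $J=J(\eta,k(\lambda))$ and $C=J/\eta>1$. We split the sum in Lemma 2 into three parts.

- The terms with $t<T$ total at most $T\delta$.
- Each term with $T\le t\le CT$ is at most $e^{-JT+o(T)}$, by Lemmas 6 and 4(c).
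- The remaining terms total at most $e^{-JT}/(1-\rho)$, since $\Gamma_T\le1$.

This gives the required upper bound on $E$.

For the lower bound let $S=\lceil s^*T\rceil$, with $s^*$ from Lemma 4(c). If $G$ is feasible in the definition of $\Gamma_{T+1}$, then $G/(10S)$ satisfies the hypotheses of Lemma 3. Hence, by Lemma 6,
$$E(T,\delta)\ge\frac{\rho^S\,\Gamma_{T+1}(S)}{720\,S}=e^{-JT+o(T)}.$$
Once $\delta\le1/20$, Lemma 3 also applies to the constant $G=\delta$ with $S=2$. This gives
$$E(T,\delta)\ge\rho^2\delta/72.\tag{10}$$
The two lower bounds together match the upper bound. ∎

By (10), no horizon suffices for small $\epsilon$ if $\delta=\epsilon^\beta$ with $0<\beta<1$. The next theorem treats $\beta>1$. We read $\epsilon^\infty$ as zero.

**Theorem 2:** Fix $0<\rho<1$, $\bar n\ge2$ and $1<\beta\le\infty$. If $\beta\ge\Lambda(1)/J(\eta,1)$, let $k_\beta=1$. Otherwise let $k_\beta$ be the unique root in $(0,1)$ of $\Lambda(k)=\beta J(\eta,k)$. Under Assumption 1,
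$$\lim_{\epsilon\to0}\frac{H(\epsilon,\epsilon^\beta)}{\ln(1/\epsilon)}=\frac1{J(\eta,k_\beta)}<\frac1\eta.$$

**Proof:** Fix $\xi>0$ and let $T=\lceil\xi\ln(1/\epsilon)\rceil$. Theorem 1 applies with $\lambda=\beta/\xi$ and gives
$$E(T,\epsilon^\beta)=\epsilon^{\min\{\beta,D(\xi)\}+o(1)},\qquad D(\xi)=\xi J(\eta,k(\beta/\xi)).$$

For $\xi\le\beta/\Lambda(1)$ we have $D(\xi)=\xi J(\eta,1)$. For larger $\xi$, the number $k=k(\beta/\xi)$ decreases to zero and $D(\xi)=\beta J(\eta,k)/\Lambda(k)$. The integrand of $J$ shows that $J(\eta,k)/k$ is strictly decreasing in $k$ and unbounded as $k\to0$. With Lemma 4(b), it follows that $D$ is continuous and strictly increasing from zero to infinity.

Thus $k_\beta$ is well defined, and the unique solution of $D(\xi)=1$ is $\xi^*=1/J(\eta,k_\beta)$. Since $\beta>1$, the error is eventually below $\epsilon$ if $\xi>\xi^*$ and above $\epsilon$ if $\xi<\xi^*$. Monotonicity in $T$ gives the limit. The strict inequality holds because the integrand of $J$ exceeds one. ∎

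Theorem 2 holds the interest rate fixed. To let $\eta$ tend to zero as well, we use the finite form (4) of Lemma 2 and the following standard Chebyshev estimates.

**Lemma 7:**

(a) If $\delta=0$, then $\Gamma_T(t)\le2e^{-T^2/t}$ for integers $t\ge1$.

(b) For each integer $K\ge2$ there is a $G\in\mathcal G$ that is nonnegative at all positive integers, vanishes at $1,\ldots,K-1$, and satisfies $G(S)\ge e^{-2K^2/S}/(2\sqrt S)$ for integers $S\ge2K$.

**Proof:** Let $Y_t+t$ be binomial with parameters $2t$ and $1/2$. For $x=\cos^2(\phi/2)$, the binomial theorem gives
$$x^t=\sum_y\Pr(Y_t=y)\cos(y\phi).\tag{11}$$
The function $\cos(y\phi)$ is a polynomial in $x$ of degree $|y|$. Suppose $G\in\mathcal G$ vanishes at $0,\ldots,T-1$, and sum (11) over its components. The terms with $|y|<T$ cancel, so $|G(t)|\le\Pr(|Y_t|\ge T)$. Hoeffding's inequality bounds this by $2e^{-T^2/t}$, which proves (a).

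For (b) take
$$G(t)=\frac1{2K}\sum_{0\le i<2K,\ i\ne K}(-1)^i\cos^{2t}\frac{i\pi}{2K}.$$
The omitted term is zero for $t\ge1$. By (11), $G(t)=\Pr(Y_t\equiv K\bmod 2K)$ for such $t$. This is nonnegative, and it is zero for $t<K$. For $S\ge2K$,
$$G(S)\ge\Pr(Y_S=K)=\Pr(Y_S=0)\prod_{i=1}^K\frac{S-K+i}{S+i}\ge\frac{(1-K/S)^K}{2\sqrt S}\ge\frac{e^{-2K^2/S}}{2\sqrt S}.\qquad∎$$

**Theorem 3:** There are an absolute constant $c>0$ and, for each $\bar n\ge2$, a number $\epsilon_0>0$ with the following property. Under Assumption 1, for all $0<\eta\le1$ and $0<\epsilon\le\epsilon_0$,
$$c\,\sqrt{\frac{\ln(1/\epsilon)\ln(1+\eta/\epsilon)}\eta}\ \le\ H(\epsilon,0)\ \le\ 32\,\bar n\,\sqrt{\frac{\ln(1/\epsilon)\ln(1+\eta/\epsilon)}\eta}.$$

**Proof:** Put $\ell=\ln(1/\epsilon)$, $u=\ln(1+\eta/\epsilon)$ and $M=u/\eta$. Concavity of the logarithm and the identity $\epsilon M=u/(e^u-1)$ give
$$\ell\le M\le1/\epsilon,\qquad e^{-u}\le\epsilon M\le e^{-u/2}.\tag{12}$$

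For the upper bound let $A=160\bar n^2$ and $S=\lceil AM\rceil$. Since $1-\rho\le\eta$, (12) gives
$$\kappa_S\le\frac{e^{-Au}}M\Big(2u+\frac8A\Big)\le\epsilon\,e^{-(A-1)u}\Big(2u+\frac8A\Big)\le\frac{10\epsilon}A.$$
So the second term of (4) is at most $\epsilon/2$.

Take $T=\lceil\sqrt{6AM\ell}\,\rceil$. For small $\epsilon$ we have $T\le32\bar n\sqrt{M\ell}$ and $S+2\bar n\le2AM$. By Lemma 7(a), the first term of (4) is at most
$$16AM\,e^{-T^2/(2AM)}\le16A\epsilon^2.$$
This is at most $\epsilon/2$ when $\epsilon\le1/(32A)$.

For the lower bound let $S=\lfloor M/1000\rfloor$ and $K=\lfloor\sqrt{M\ell}/4000\rfloor$. By (12), for small $\epsilon$ we have $K\ge2$, $S\ge M/2000\ge2K$ and $2K^2/S\le\ell/4$.

Take the sequence of Lemma 7(b). If its maximum on $\{1,\ldots,S\}$ exceeds $1/(10S)$, scale it down so that the maximum equals $1/(10S)$. Lemma 3 gives
$$E(K-1,0)\ge\min\Big\{\frac{\rho^S}{720\,S},\ \frac{\rho^S\epsilon^{1/4}}{144\sqrt S}\Big\}.$$
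By (12), $\rho^S\ge e^{-u/4}\ge\sqrt{\epsilon M}\ge\epsilon M$. The first term is therefore at least $1000\epsilon/720$, and the second at least $\epsilon^{3/4}/144$. Both exceed $\epsilon$ when $\epsilon$ is small, so $H(\epsilon,0)\ge K$. None of the conditions on $\epsilon$ depends on $\eta$. ∎

Since $M\le1/\epsilon$, exact forecasts over $O(\bar n\sqrt{\epsilon^{-1}\ln(1/\epsilon)})$ periods suffice however small the margin of interest over growth. Since $M\to1/\epsilon$ as $\eta\to0$, this dependence on $\epsilon$ cannot be improved.

## 5. Application in Vehicle Replacement

Bean, Lohmann and Smith [1994] use a discount rate of 9.8%, with inflation of 7.13% for fuel and 4.17% for other costs. Those rates were stipulated by the company. Consider instead a decision maker who knows only that no component grows faster than 7.13%. Then
$$\rho=1.0713/1.098\approx0.9757,\qquad\eta\approx0.0246.$$

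Table 1 evaluates Theorem 2. The third column is the number of additional forecast years needed to divide the guaranteed error by ten.

**TABLE 1: Asymptotic Worst Case Horizons**

| Method and accuracy | Decay rate per year | Years per tenfold reduction | Relative horizon |
|---|---|---|---|
| Equivalent annual value bound | 0.0246 | 93.5 | 1 |
| Best possible, $\beta=1.5$ | 0.098 | 23.4 | 0.25 |
| Best possible, $\beta=2$ | 0.128 | 17.9 | 0.19 |
| Best possible, $\beta=3$ | 0.189 | 12.2 | 0.13 |
| Best possible, $\beta\ge5.61$ or exact | 0.314 | 7.3 | 0.078 |

Forecasts with twice as many correct digits as the tolerance allow a horizon about one fifth as long. Exact forecasts shorten it by a factor of 12.8. By (6) and Theorem 1, accuracy beyond $\Lambda(1)/\ln10\approx0.77$ decimal digits per year of horizon does not improve the rate.

These figures are limits as $\epsilon\to0$ over the whole class of Section 2. They are not error estimates for the five vehicles in the study.

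## 6. Summary

We have determined the asymptotically shortest error bounded horizon when cash flows are sums of geometric components with bounded gross size and a known growth ceiling below the interest rate. With exact forecasts, the dependence on the net interest rate improves from $1/\eta$ to order $1/\sqrt\eta$. With inexact forecasts, accuracy substitutes for horizon at the rate given by Theorem 2, up to a finite limit.

The upper bounds allow revenues and any number of challengers. The lower bounds use one challenger and costs alone, so revenues do not lengthen the horizon to leading order. The lower bounds do use a number of components that grows with the horizon, and they do not cover a decision maker who knows that there are only a few.
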